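# The generalized HLCP with one extra equation: NP-hardness under randomized reductions for every handicap bound above 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

A horizontal linear complementarity problem with $n$ complementary pairs, $n$ equations and the $P_*(\kappa)$-property can be solved in time polynomial in $\kappa$ and the input length. We prove that one more equation destroys this result, unless NP = RP. For every fixed $\kappa>1/4$, the problem with $n+1$ equations is NP-hard under randomized reductions, even if its matrices are promised to have both the column $P$-property and the column $P_*(\kappa)$-property. It is equally hard to reduce the complementarity gap of a given feasible point by a fixed percentage. The constant $1/4$ is exact: for $\kappa\le 1/4$, the problem is polynomially solvable with any number of equations. We also show that, for every fixed $\kappa>0$, it is NP-hard to distinguish $P$-matrices of handicap at most $\kappa$ from matrices that are not column sufficient.

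*MSC:* 90C33; 68Q17; 90C60

*Keywords:* Generalized horizontal linear complementarity problem; $P_*(\kappa)$-property; Handicap; NP-hardness

## 1. Introduction

For $A,B\in\mathbb{Q}^{m\times n}$ and $q\in\mathbb{Q}^m$, the generalized horizontal linear complementarity problem asks for $(x,y)\in\mathbb{R}^{2n}$ with

$$Ax-By=q,\qquad x\ge 0,\quad y\ge 0,\qquad x^{\mathrm T}y=0. \tag{1}$$

A point satisfying all conditions but the last is *feasible*, and $x^{\mathrm T}y$ is its *gap*. The case $m=n$ is the ordinary horizontal problem (HLCP), which contains the standard LCP. Wider frameworks were introduced by Mangasarian and Pang [17] and Ye [22].

The LCP is NP-complete [7]. Its main tractable class is the class $P_*(\kappa)$ of Kojima, Megiddo, Noma and Yoshise [15], on which interior-point methods take time polynomial in $\kappa$ and the input length. The same holds for the HLCP [2]. The least admissible $\kappa$ is called the handicap, and its algorithmic role has recently been studied in [10,16].

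Much less is known for $m>n$. The monotone case $\kappa=0$ is a convex quadratic program; see [12]. Solvability conditions and error bounds for nonsquare absolute value equations are given in [20]. Xiu and Zhang [21] extended the $P_0$- and $P$-properties to rectangular pairs and proposed a smoothing Gauss–Newton method. Under column assumptions their method finds a stationary point of a merit function. To conclude that this point solves (1) they add a row assumption, and the two together force $\operatorname{rank}[A,-B]=n$ (see Section 2). They close by asking what can be achieved under some monotonicity assumption.

We determine how much monotonicity, measured by the handicap, is needed to solve an overdetermined problem in polynomial time. Our main result is that the square theory breaks down at the first extra equation. Assuming NP $\ne$ RP, the complexity under the column $P_*(\kappa)$-property, for fixed $\kappa$, is as follows.

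| | $\kappa\le 1/4$ | $\kappa>1/4$ |
|---|---|---|
| $m=n$ | polynomial [2,15] | polynomial [2,15] |
| $m=n+1$ | polynomial (Theorem 2) | not polynomial (Theorem 8, Corollary 9) |

The hard instances also have the column $P$-property, so they have at most one solution for every right-hand side. The construction further shows that the handicap of a square matrix cannot be approximated within any factor unless P = NP (Theorem 10). It was known that recognizing $P$-matrices [8] and column sufficient matrices [18] is co-NP-complete, and that computing the handicap is NP-hard [16].

Section 2 treats $\kappa\le 1/4$. Section 3 encodes a Boolean formula in a linear subspace, and Section 4 turns this subspace into a problem with $m=n+1$. Section 5 contains final remarks.

We write $t_\pm=\max\{\pm t,0\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_1$ denote the $l_2$ and $l_1$ norms, taken entrywise for matrices, and $\mathbf 1_a$ is the unit coordinate vector with index $a$. Random elements of finite sets are uniform unless stated otherwise. A *formula* is a Boolean formula in conjunctive normal form with three literals per clause, repetitions allowed.

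## 2. $P_*(\kappa)$-property and the tractable range

For $(u,v)\in\mathbb{R}^{2n}$ put

$$S_+(u,v)=\sum_i (u_iv_i)_+,\qquad S_-(u,v)=\sum_i (u_iv_i)_- .$$

**Definition 1.** The pair $\{A,B\}$ has the *column $P_*(\kappa)$-property* if

$$Au-Bv=0\ \Longrightarrow\ S_-(u,v)\le(1+4\kappa)S_+(u,v).$$

The least such $\kappa\ge0$ is its *handicap*, which is infinite if there is no such $\kappa$. The pair has the *column $P$-property* if $Au-Bv=0$ and $S_+(u,v)=0$ imply $(u,v)=0$. It is *column sufficient* if they imply $S_-(u,v)=0$. A square matrix $M$ has one of these properties when $\{M,I\}$ has it.

**Remark.** The convergence to a solution in [21, Theorems 11(b) and 12] requires both the column and the row $P_0$-property. Neither changes when redundant rows of $[A,-B]$ are deleted. If $r$ rows remain, then [21, Theorem 3] gives an $(r+n)\times 2n$ matrix of full column rank and full row rank. Hence $r=n$, and problems with $n+1$ independent equations lie outside those results.

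The next theorem uses cutting planes, as does the algorithm of [1] for variational inequalities under the Minty condition. The gradient of the gap need not give a strict cut when $\kappa=1/4$, so we modify it.

**Theorem 2.** *There is a deterministic polynomial-time algorithm which, for any $m$ and any pair with the column $P_*(1/4)$-property, solves* (1) *or reports correctly that it has no solution.*

**Proof.** Compute $K\ge1$ of polynomial bit length such that all nonzero coordinates of vertices of the feasible polyhedron lie in $[1/K,K]$. Let $\mathcal K$ be the set of feasible points in $[0,K]^{2n}$. The solution set is a union of faces. So if (1) is solvable, it has a solution $w^*=(x^*,y^*)\in\mathcal K$.

For $w=(x,y)\in\mathcal K$ put $a_i=x_iy_i$ and $c_i=x_iy_i^*+x_i^*y_i$. The products of $w-w^*$ are $a_i-c_i$. The inequality $S_--S_+\le S_+$ therefore reads

$$\sum_i(c_i-a_i)\le\sum_i\bigl(a_i-\min\{a_i,c_i\}\bigr).$$

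As $a_i,c_i\in[0,2K^2]$, we have $\min\{a_i,c_i\}\ge a_ic_i/(2K^2)$. Thus the linear function

$$L_w(x',y')=\sum_i\Bigl(1+\frac{a_i}{2K^2}\Bigr)(x_iy_i'+x_i'y_i)$$

satisfies

$$L_w(w^*)\le 2\sum_i a_i=L_w(w)-K^{-2}\sum_i a_i^2. \tag{2}$$

Let $\delta=1/(2nK)$, $s=\delta^4/(3nK^4)$ and $\mathcal K^*=(1-s)w^*+s\mathcal K$. On $\mathcal K$ we have $0\le L_w\le 3nK^2$. So if $\max_i a_i>\delta^2$, then (2) gives $L_w<L_w(w)$ on $\mathcal K^*$.

The cases where $\mathcal K$ is empty or a point are trivial. Otherwise, run the central-cut ellipsoid method [11, Section 3.2] in the affine hull of $\mathcal K$. At a centre outside $\mathcal K$, cut with a violated constraint. At a centre $w\in\mathcal K$ with $\max_i a_i>\delta^2$, cut with $L_w$. Every cut retains $\mathcal K^*$, whose relative volume is at least $2^{-\mathrm{poly}}$. After polynomially many steps we must therefore meet $w\in\mathcal K$ with all $x_iy_i\le\delta^2$. If this does not happen, (1) has no solution.

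Given such a $w$, select the smaller variable of each pair, and minimize the sum of the selected variables over the feasible polyhedron. The minimum is at most $n\delta<1/K$ and is attained at a vertex. Hence it is zero, and the minimizer solves (1). □

## 3. A subspace associated with a formula

A *label space* consists of finitely many *blocks* $T$, positive rational probabilities $\Pr(T)$, and finite nonempty label sets $\Lambda_T$. Its vectors are the families $z=(z_T)$ with $z_T\in\mathbb{R}^{\Lambda_T}$. We put

$$\langle z,z'\rangle=\mathbb E_T\, z_T^{\mathrm T}z_T',\qquad \|z\|^2=\langle z,z\rangle,\qquad \|z\|_*^2=\mathbb E_T\sum_{a,b\in\Lambda_T}\min\{z_T(a)^2,z_T(b)^2\}.$$

Thus $\|z\|_*$ is much larger than $\|z\|$ when the $z_T$ are spread over many labels. A *labelling* is a vector $e$ in which every $e_T$ is a unit coordinate vector.

From a formula with at most one satisfying assignment we shall build a subspace in which every vector is spread, apart from a multiple of one hidden labelling. The algebraic encoding follows [3–5]. The use of projections that rarely merge two labels, with consistency imposed by real linear equations, comes from work on smooth label cover [6,13,14]. Here we also need uniqueness, and an estimate that holds for vectors concentrated on very few blocks.

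We use the Efron–Stein inequality [9] in the following form. If $f$ is a real function of independent random variables and $f_j$ does not depend on the $j$th of them, then

$$\operatorname{Var} f\le\sum_j\mathbb E(f-f_j)^2. \tag{3}$$

Let $\varphi$ have at most $N$ variables and at most $N$ clauses. Let $h$ be the least integer with $h\ge h_0$ and $h^h\ge N$, where the constant $h_0\ge2$ is chosen later. Put

$$d=2h+1,\qquad D=20h+8.$$

Take a prime field $\mathbb F$ with $D^{11}\le|\mathbb F|\le2D^{11}$, and put $\eta=D/|\mathbb F|$. Note that $|\mathbb F|^D=h^{O(h)}$ is polynomial in $N$.

Let $\mathcal P$ be the set of polynomials on $\mathbb F^d$ of degree less than $D$ in each variable. A *$j$-line* is a line parallel to the $j$th axis, and no other lines will be used. Two distinct polynomials of degree less than $D$ on a line agree on at most a fraction $\eta$ of it.

**Lemma 3.** *One can compute in polynomial time, for each line $\ell$, a set $C_\ell$ of polynomials on $\ell$ of degree less than $D$, with the following properties. Call $G\in\mathcal P$ valid if $G|_\ell\in C_\ell$ for all $\ell$.*

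(i) *The valid polynomials are in bijection with the satisfying assignments of $\varphi$.*

(ii) *If $G\in\mathcal P$ and $G|_\ell\in C_\ell$ for at least half of the $1$-lines, then $G$ is valid.*

**Proof.** Fix $H\subset\mathbb F$ with $|H|=h$, and write $Y=(Y',Y'')\in\mathbb F^h\times\mathbb F^h$. Index the clauses by all of $H^h$, repeating some if necessary, and index the variables by a subset of $H^h$. Interpolate the following indicators on $H^{2h}$ by polynomials of individual degrees less than $h$:

- $c_0$, indicating that $Y''$ indexes a variable;
- $c_k$ and $c_k'$, for $k=1,2,3$, indicating that the $k$th literal of clause $Y'$ is the negative, respectively positive, literal of variable $Y''$.

For unknown polynomials $f_0(Y'')$ and $f_1(Y'),f_2(Y'),f_3(Y')$ of individual degrees less than $h$, put

$$Q_k=c_k(f_k-f_0)+c_k'(f_k+f_0-1)\quad(k=1,2,3),\qquad Q_4=f_1f_2f_3,\qquad Q_5=f_0(f_0-c_0).$$

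These five polynomials vanish on $H^{2h}$ exactly when $f_0$ interpolates a satisfying assignment, padded with zeros, and each $f_k$ interpolates the indicator that the $k$th literal is false.

Let $Z(t)=\prod_{a\in H}(t-a)$. Successive division shows that $Q_k$ vanishes on $H^{2h}$ if and only if

$$Q_k=\sum_{i=1}^{2h}Z(Y_i)R_{k,i}, \tag{4}$$

where $R_{k,i}$ has degree less than $h$ in $Y_j$ for $j<i$, and degree less than $D$ in the other variables. The $R_{k,i}$ are unique. Indeed, in a nontrivial representation of zero, the first nonzero term, with index $i$, would have degree at least $h$ in $Y_i$, while all later terms have smaller degree in $Y_i$.

We now have $10h+4$ unknown polynomials. Each such $f$ has prescribed bounds $\deg_{Y_j}f\le b_j<D$. Introduce a companion unknown $\tilde f$ and the identity

$$\tilde f=f\prod_jY_j^{D-1-b_j}. \tag{5}$$

If all $D$ unknowns have individual degrees less than $D$, then (5) enforces exactly the prescribed bounds. Lists of $D$ such polynomials correspond bijectively to elements $G\in\mathcal P$, the $k$th member being $G(k,Y)$.

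For the $1$-line $\ell=\mathbb F\times\{Y\}$, let $C_\ell$ consist of the polynomials of degree less than $D$ whose values at $1,\dots,D$ satisfy (4) and (5) at $Y$. On the other lines allow all polynomials of degree less than $D$.

For $G\in\mathcal P$, each of the identities (4) and (5) has total degree less than $3dD<|\mathbb F|/2$. By the Schwartz–Zippel lemma, it is a polynomial identity once it holds at half of the points $Y$. This proves (i) and (ii). □

The next lemma is a form of the axis-parallel low-degree test of [4], and we include its proof. For $g:\mathbb F^k\to\mathbb F$, let $\theta_j(g)$ be the least value of $\Pr(g\ne g_j)$ over functions $g_j$ of degree less than $D$ on every $j$-line. Put $\theta(g)=\sum_j\theta_j(g)$.

**Lemma 4.** *If $g:\mathbb F^d\to\mathbb F$ and $\theta(g)\le1/(24dD)$, then $\Pr(g\ne G)\le3\theta(g)$ for some $G\in\mathcal P$.*

**Proof.** We work in each dimension $k\le d$, with $g_j$ attaining $\theta_j=\theta_j(g)$. First we show that, for $G$ of individual degrees less than $D$,

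$$\alpha:=\Pr(g\ne G)\le\tfrac12\ \Longrightarrow\ \alpha\le3\theta(g). \tag{6}$$

Let $E=\{g\ne G\}$, and let $E_j$ be the union of the $j$-lines on which $g_j$ and $G$ are different polynomials. Then $(1-\eta)\Pr(E_j)\le\alpha+\theta_j$, and

$$\Pr(E\triangle E_j)\le\theta_j+\eta\Pr(E_j)\le\theta_j+2\eta(\alpha+\theta_j).$$

Apply (3) to the indicators of $E$ and $E_j$. Since $d\eta\le1/16$, we get $\alpha/2\le\alpha(1-\alpha)\le\frac98\theta(g)+\alpha/8$. This is (6).

Put $\tau_k=(1-\frac1{2d})^k/(12dD)$, so that $\tau_d\ge1/(24dD)$. We prove the conclusion in dimension $k$ under the hypothesis $\theta(g)\le\tau_k$, by induction from the trivial case $k=0$.

By Markov's inequality, at least a fraction $1/(2d)$ of the slices $g(\cdot,c)$ have $\theta\le\tau_{k-1}$. By induction, each of these is within distance $3\tau_0$ of a polynomial $G^c$ of individual degrees less than $D$. Among these slices choose the $D$ on which $g$ and $g_k$ differ least. Their $D$ disagreement probabilities sum to at most $2dD\tau_0$.

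Let $G$ interpolate the chosen $G^c$ with degree less than $D$ in the last variable. On a $k$-line where $g_k$ agrees with all the chosen $G^c$, we have $g_k=G$. Hence

$$\Pr(g\ne G)\le(3D+2dD+1)\tau_0\le\tfrac12,$$

and (6) completes the induction. □

For a real matrix $w$, let $\gamma(w)$ be its $l_2$ distance from the matrices with at most one nonzero entry in each row. Maps $\pi_1$ and $\pi_2$ on the row and column indices define an *image* $\pi w$, in which entries sent to the same position are added.

**Lemma 5.** *Let $(\pi_1,\pi_2)$ be a random pair of maps, each of which merges any two given distinct indices with probability at most $\eta$. If $\Phi$ is $\|\cdot\|$ or $\gamma$, then*

$$\bigl|(\mathbb E\,\Phi(\pi w)^2)^{1/2}-\Phi(w)\bigr|\le2\sqrt\eta\,\|w\|_1 .$$

**Proof.** Let $c$ be the sum of $|w_\alpha w_{\alpha'}|$ over ordered pairs of distinct positions merged by $\pi$. Then $\mathbb Ec\le\eta\|w\|_1^2$ and $|\|\pi w\|^2-\|w\|^2|\le c$. This settles the case $\Phi=\|\cdot\|$.

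In each class of merged positions keep one entry of largest modulus, and let $w'$ consist of the other entries. For numbers $t_1\ge t_2\ge\dots\ge0$ we have

$$\Bigl(\sum_{i\ge2}t_i\Bigr)^2\le\sum_{i\ne j}t_it_j. \tag{7}$$

Hence $\|w'\|^2\le c$ and $\|\pi w'\|^2\le c$. The map $\pi$ is injective on the support of $w-w'$ and sends rows into rows, so $\gamma(w-w')\le\gamma(\pi(w-w'))$. Since $\gamma$ is $1$-Lipschitz, $\gamma(w)\le\gamma(\pi w)+2\sqrt c$. This gives one inequality.

For the other, write $w=g+r$, where $g$ keeps one entry of largest modulus in each row. Then $\|r\|=\gamma(w)$. In each class of rows merged by $\pi_1$ keep one entry of $g$ of largest modulus, and let $g'$ consist of the other entries of $g$. The matrix $\pi(g-g')$ has at most one nonzero entry per row, so

$$\gamma(\pi w)\le\|\pi r\|+\|\pi g'\|.$$

Finally, $\mathbb E\|\pi r\|^2\le\|r\|^2+\eta\|r\|_1^2$, and (7) gives $\mathbb E\|\pi g'\|^2\le\eta\|g\|_1^2$. □

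**Theorem 6.** *Fix $\delta>0$. From a formula $\varphi$ one can compute in polynomial time a label space and a rational linear subspace $V$ of its vectors such that:*

(a) *if $\varphi$ is satisfiable, then $V$ contains a labelling $e$;*

(b) *if $\varphi$ has exactly one satisfying assignment, then $\|z-\langle z,e\rangle e\|\le\delta\|z\|_*$ for all $z\in V$;*

(c) *if $\varphi$ is unsatisfiable, then $\|z\|\le\delta\|z\|_*$ for all $z\in V$.*

**Proof.** If some $C_\ell$ is empty, then $\varphi$ is unsatisfiable and we take $V=\{0\}$ in any label space. Assume that no $C_\ell$ is empty.

*The subspace.* The blocks are the ordered pairs $T=(\ell,\ell')$ of parallel, possibly equal, lines, and $\Lambda_T=C_\ell\times C_{\ell'}$. We regard $z_T$ as a matrix with rows indexed by $C_\ell$.

For $0\le j\le d$, let $\mathcal D_j$ be the uniform distribution on pairs $(\xi,\zeta)\in\mathbb F^d\times\mathbb F^d$ with $\xi_i=\zeta_i$ for all $i>j$. For $1\le j\le d$, let $\mathcal T_j$ be the distribution of the two $j$-lines through a pair drawn from $\mathcal D_j$. Drawing the pair from $\mathcal D_{j-1}$ gives the same distribution. Let $\mathcal T_{d+j}$ be the distribution of the two $j$-lines through a pair drawn from $\mathcal D_d$. The distribution of blocks is the average of $\mathcal T_1,\dots,\mathcal T_{2d}$.

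A vector $z$ belongs to $V$ if there are matrices $z_{\xi\zeta}\in\mathbb R^{\mathbb F\times\mathbb F}$ such that:

- every $z_{\xi\xi}$ is diagonal;
- for every block $T=(\ell,\ell')$ and all $\xi\in\ell$, $\zeta\in\ell'$, the image of $z_T$ under evaluation at $\xi$ and $\zeta$ is $z_{\xi\zeta}$.

This is a linear system of polynomial size. A valid polynomial $G^*$ gives the labelling $e_T=\mathbf 1_{(G^*|_\ell,\,G^*|_{\ell'})}$ in $V$, which proves (a).

We prove (b) and (c) together. In case (c), the symbols $e$ and $\mathbf 1_{G^*(\zeta)}$ stand for zero vectors. Fix $z\in V$ and put

$$|z|=(\mathbb E_T\|z_T\|_1^2)^{1/2},\qquad \beta=2\sqrt{2d\eta}\,|z|.$$

*Step 1: each row is close to a single entry.* Under each $\mathcal T_i$, the mean of $\|z_T\|_1^2$ is at most $2d|z|^2$. Consider the chain

$$\mathcal D_0,\ \mathcal T_1,\ \mathcal D_1,\ \dots,\ \mathcal T_d,\ \mathcal D_d,\ \mathcal T_{d+j}. \tag{8}$$

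In each link, conditionally on the two lines, each point is uniform on its line. By Lemma 5 and Minkowski's inequality, the root mean square of $\gamma$ changes by at most $\beta$ along a link. It is zero under $\mathcal D_0$, so it is at most $(2d+1)\beta$ under $\mathcal T_{d+j}$.

For a block drawn from $\mathcal T_{d+j}$, evaluate the first label at a random $\xi\in\ell$. This gives a matrix $z_{\xi\ell'}$, and the root mean square of $\gamma(z_{\xi\ell'})$ is at most $(2d+2)\beta$. In row $a$ of this matrix select an entry of largest modulus. Let $\nu$ be its value and $g\in C_{\ell'}$ its column. For $\zeta\in\ell'$ put $\nu_j(\zeta)=\nu$ and $g_j(\zeta)=g(\zeta)$.

For each $(\xi,a)$ and each $j$, this defines functions $\nu_j,g_j$ on $\mathbb F^d$. On each $j$-line $\ell'$, the first is constant and the second belongs to $C_{\ell'}$. Write $w_\zeta$ for row $a$ of $z_{\xi\zeta}$, and put

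$$v_j(\zeta)=\nu_j(\zeta)\mathbf 1_{g_j(\zeta)},\qquad \Delta(\xi,a)=\sum_{j=1}^d\mathbb E_\zeta\|w_\zeta-v_j(\zeta)\|^2 .$$

Apply Lemma 5, with $\Phi=\|\cdot\|$ and evaluation at a random $\zeta\in\ell'$, to the unselected entries of $z_{\xi\ell'}$. Their $l_1$ norm is at most $\|z_T\|_1$. Summing over $j$ gives

$$\mathbb E_\xi\sum_a\Delta(\xi,a)\le d(2d+3)^2\beta^2\le9d^3\beta^2. \tag{9}$$

*Step 2: decoding a row.* Fix $(\xi,a)$ and write $\Delta=\Delta(\xi,a)$. We claim that

$$\min_{t\in\mathbb R}\ \mathbb E_\zeta\|w_\zeta-t\mathbf 1_{G^*(\zeta)}\|^2\le1200\,d^3D\,\Delta. \tag{10}$$

We have $\sum_j\mathbb E\|v_j-v_1\|^2\le4d\Delta$ and $(\nu_j-\nu_1)^2\le2\|v_j-v_1\|^2$. So (3) gives $\operatorname{Var}\nu_1\le8d\Delta$. With $t=\mathbb E\nu_1$ it follows that

$$\mathbb E\|w_\zeta-t\mathbf 1_{g_1(\zeta)}\|^2\le18d\Delta. \tag{11}$$

Wherever $g_j\ne g_1$, we have $t^2\le2\|v_j-v_1\|^2+2(\nu_1-t)^2$. Therefore $\theta:=\sum_j\Pr(g_j\ne g_1)$ satisfies

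$$t^2\theta\le24d^2\Delta .$$

If $\theta>1/(24dD)$, then $t^2\le576d^3D\Delta$. By (11), $\mathbb E\|w_\zeta\|^2\le36d\Delta+2t^2\le1200d^3D\Delta$, so (10) holds with the coefficient zero.

Otherwise $\theta(g_1)\le\theta\le 1/(24dD)$, and Lemma 4 gives $G\in\mathcal P$ with $\Pr(g_1\ne G)\le3\theta$. The fraction of $1$-lines on which $g_1$ and $G$ differ is at most $3\theta/(1-\eta)<1/2$. By Lemma 3, $G$ is valid. So we are in case (b), and $G=G^*$. The left side of (10) is then at most $36d\Delta+12t^2\theta\le324d^2\Delta$. This proves the claim.

*Step 3: a common coefficient.* Put $\beta_1^2=10800\,d^6D\beta^2$. By (9) and (10), there are vectors $t_\xi\in\mathbb R^{\mathbb F}$ with

$$\mathbb E_{\mathcal D_d}\|z_{\xi\zeta}-t_\xi\mathbf 1_{G^*(\zeta)}^{\mathrm T}\|^2\le\beta_1^2 .$$

The construction is symmetric in rows and columns. Hence there are also vectors $t'_\zeta$ with

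$$\mathbb E_{\mathcal D_d}\|z_{\xi\zeta}-\mathbf 1_{G^*(\xi)}(t'_\zeta)^{\mathrm T}\|^2\le\beta_1^2 .$$

In case (b), the entries outside position $(G^*(\xi),G^*(\zeta))$ thus have total mean square at most $2\beta_1^2$. The entry in that position is within $\beta_1$, in root mean square, of a function of $\xi$ alone and also of a function of $\zeta$ alone. By (3), its variance is at most $2\beta_1^2$. Let $t$ be its mean. In case (c), let $t=0$.

In both cases $r=z-te$ belongs to $V$ and satisfies

$$\mathbb E_{\mathcal D_d}\|r_{\xi\zeta}\|^2\le4\beta_1^2,\qquad |r|\le|z|+|t|\le(1+\sqrt{2d})|z|.$$

Every $\mathcal T_i$ is at most $2d$ links from $\mathcal D_d$ in (8). Applying Lemma 5 to $r$ along these links, and using $\eta\le D^{-10}$, we obtain

$$\|r\|\le2\beta_1+2d(1+\sqrt{2d})\beta=O(D^4\sqrt\eta)\,|z|=O(D^{-1})\,|z|,$$

with absolute implied constants.

If $t_1\ge t_2\ge\cdots$ are the moduli of the entries of $z_T$, then the inner sum defining $\|z\|_*^2$ equals $\sum_i(2i-1)t_i^2$. Since $|\Lambda_T|\le|\mathbb F|^{2D}$, the Cauchy–Schwarz inequality gives

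$$|z|^2\le(1+2D\ln|\mathbb F|)\,\|z\|_*^2.$$

Thus $\|r\|^2=O(D^{-1}\ln D)\|z\|_*^2$. This is at most $\delta^2\|z\|_*^2$ when $h_0$ is large enough in terms of $\delta$. As $\|z-\langle z,e\rangle e\|\le\|r\|$, the proof is complete. □

## 4. Complexity analysis

Requiring directly that $z\in V$ be a labelling would take many extra equations. Instead, we give every complementary pair its own new unknown and impose only $\dim V$ coupling equations. This produces a square homogeneous system. One normalizing equation is then added.

Fix $\rho\le1/8$ of the form $2^{-k}$, put $\lambda=\rho^3$, and take $V$ from Theorem 6 with $\delta=\rho^3$.

For each block $T$ choose pairwise independent random variables $\sigma_a\in\{0,1,-1\}$, $a\in\Lambda_T$, each taking the values $1$ and $-1$ with probability $\rho/2$ apiece. A sample space of polynomial size suffices. Embed $\Lambda_T$ in the smallest field of characteristic two with at least $\max\{|\Lambda_T|,2/\rho\}$ elements, and let $\sigma_a$ be a suitable fixed function of $\alpha+\alpha'a$, for random field elements $\alpha,\alpha'$.

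Let $\Omega$ be the disjoint union of these sample spaces, weighted by the probabilities $\Pr(T)$. Inner products and norms of functions on $\Omega$ refer to this probability measure. On the part of $\Omega$ belonging to $T$, define

$$Uz=\sum_az_T(a)\sigma_a,\qquad Wz=\sum_az_T(a)(|\sigma_a|-\rho).$$

Pairwise independence gives

$$\|Uz\|^2=\rho\|z\|^2,\qquad \langle Wz,Wz'\rangle=\rho(1-\rho)\langle z,z'\rangle,\qquad \mathbb E\,Wz=0. \tag{12}$$

For a labelling $e$, the function $|Ue|=We+\rho$ is the indicator of an event of probability $\rho$.

**Construction (I)**

*Unknowns.* These are $z\in V$, a function $p\in\mathbb R^\Omega$, and a number $\mu_{Tab}$ for each block $T$ and each ordered pair of distinct labels $a,b\in\Lambda_T$.

*Complementary pairs.* The pairs $(x_i,y_i)$ are of two kinds:

$$\bigl(\Pr(\omega)\,(p+Uz)(\omega),\ \ (p-Uz)(\omega)\bigr),\qquad \omega\in\Omega, \tag{13}$$

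$$\bigl(\lambda\Pr(T)\,(z_T(a)-\mu_{Tab}),\ \ z_T(b)-\mu_{Tab}\bigr),\qquad a\ne b\in\Lambda_T. \tag{14}$$

*Equations.* We require

$$2\langle p-Wz,W\psi\rangle=\lambda\,\mathbb E_T\sum_{a\ne b}(\psi_T(a)+\psi_T(b))\,\mu_{Tab}\qquad\text{for all }\psi\in V, \tag{15}$$

$$\mathbb E\,p=\rho. \tag{16}$$

Let $n$ be the number of pairs. There are $\dim V+n$ unknowns. The linear map $(z,p,\mu)\mapsto(x,y)$ is injective, because $U$ is. When $\psi$ runs over a basis of $V$, the functions $W\psi$ and the constant function $1$ are linearly independent by (12). So (15) and (16) are $\dim V+1$ independent equations.

The corresponding points $(x,y)$ therefore form an affine subspace of $\mathbb R^{2n}$ of dimension $n-1$. Gaussian elimination describes it, in polynomial time, as $Ax-By=q$ with exactly $n+1$ independent equations.

In what follows, $S_\pm=S_\pm(x,y)$, $s=p-Wz$ and $\|\mu\|^2=\mathbb E_T\sum_{a\ne b}\mu_{Tab}^2$.

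**Lemma 7.** *Let $(z,p,\mu)$ satisfy* (15).

(i) *If $\varphi$ is unsatisfiable, then $S_-+\|s\|^2+\lambda\|\mu\|^2\le(1+\rho)S_+$.*

(ii) *If $\varphi$ has exactly one satisfying assignment and $\mathbb Ep=0$, then $S_-+\frac12\|s\|^2+\lambda\|\mu\|^2\le(2+6\rho)S_+$.*

*In both cases, $S_+=0$ implies $(z,p,\mu)=0$.*

**Proof.** Let $\Sigma'$ and $\Sigma''$ be the sums of the products $x_iy_i$ over the pairs (13) and (14), respectively. By (12),

$$\Sigma'=\|p\|^2-\|Uz\|^2=\|s\|^2+2\langle s,Wz\rangle-\rho^2\|z\|^2 .$$

Use $\sum_{a\ne b}z_T(a)z_T(b)\ge-\|z_T\|^2$, and (15) with $\psi=z$. This gives

$$\Sigma''\ge\lambda\|\mu\|^2-2\langle s,Wz\rangle-\lambda\|z\|^2. \tag{17}$$

Since $\Sigma'+\Sigma''=S_+-S_-$, addition yields

$$S_-+\|s\|^2+\lambda\|\mu\|^2\le S_++\rho^2(1+\rho)\|z\|^2. \tag{18}$$

For real numbers $f,g,c$ we have $\min\{|f|,|g|\}\le|c|+|(f-c)(g-c)|^{1/2}$. Square this inequality, apply it to the pairs (14), and then use (18). We get

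$$\lambda\|z\|_*^2\le\lambda\|z\|^2+2\lambda\|\mu\|^2+2(S_++S_-)\le4S_++\|z\|^2. \tag{19}$$

(i) Theorem 6(c) and (19) give $\|z\|^2\le\rho^3(4S_++\|z\|^2)$. Hence

$$\|z\|^2\le5\rho^3S_+. \tag{20}$$

Substitution in (18) proves (i).

(ii) Put $t=\langle z,e\rangle$ and $r=z-te$, so that $\|z\|^2=t^2+\|r\|^2$. Theorem 6(b) and (19) give

$$\|r\|^2\le\rho^3(4S_++\|z\|^2). \tag{21}$$

It remains to bound $t$, and here the extra equation is used. Write $S_+=S_+'+S_+''$ according to the two kinds of pairs. Let $\chi=1-\rho-We$, which is the indicator of the event $Ue=0$. On this event $Uz=Ur$, so

$$S_+'\ge\mathbb E\bigl[\chi\,(p^2-(Uz)^2)\bigr]\ge\mathbb E[\chi p^2]-\rho\|r\|^2 .$$

Because $\mathbb Ep=0$,

$$\mathbb E[\chi p]=-\langle p,We\rangle=-\rho(1-\rho)t-\langle s,We\rangle .$$

Together with $p^2\ge-2\rho tp-\rho^2t^2$ and $\mathbb E\chi=1-\rho$, this gives

$$S_+'\ge\rho^2(1-\rho)t^2+2\rho t\langle s,We\rangle-\rho\|r\|^2. \tag{22}$$

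By (17), the bound $\Sigma''\le S''_+$, and (12),

$$-2t\langle s,We\rangle=-2\langle s,Wz\rangle+2\langle s,Wr\rangle\le S_+''+\lambda\|z\|^2+\|s\|^2+\rho\|r\|^2 .$$

Insert this in (22) and add $\rho^2(1-\rho)\|r\|^2$ to the resulting bound on $\rho^2(1-\rho)t^2$. We obtain

$$\rho^2(1-\rho)\|z\|^2\le S_++\rho\|s\|^2+\rho^4\|z\|^2+2\rho\|r\|^2 .$$

Now (21) gives $\rho^2(1-2\rho)\|z\|^2\le(1+\rho)S_++\rho\|s\|^2$. For $\rho\le1/8$ we have

$$\frac{(1+\rho)^2}{1-2\rho}\le1+6\rho,\qquad \frac{\rho(1+\rho)}{1-2\rho}\le\frac12 .$$

Therefore

$$\rho^2(1+\rho)\|z\|^2\le(1+6\rho)S_++\tfrac12\|s\|^2. \tag{23}$$

Substitution in (18) proves (ii).

If $S_+=0$, then (i) or (ii) gives $s=0$ and $\mu=0$. Then (20) or (23) gives $z=0$, and so $p=0$. □

We can now prove the main result.

**Theorem 8.** *Fix $\varepsilon\in(0,1)$. A deterministic polynomial-time algorithm transforms a formula $\varphi$ into a problem* (1) *with $m=\operatorname{rank}[A,-B]=n+1$, together with a feasible point $(x^0,y^0)$ of positive gap. If $\varphi$ has at most one satisfying assignment, then:*

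(a) *$\{A,B\}$ has the column $P$-property and the column $P_*(\frac14+\varepsilon)$-property;*

(b) *if $\varphi$ is satisfiable, then* (1) *has exactly one solution;*

(c) *if $\varphi$ is unsatisfiable, then every feasible point has $x^{\mathrm T}y\ge(1-\varepsilon)(x^0)^{\mathrm T}y^0$.*

**Proof.** Use Construction (I) with $\rho\le\min\{1/8,\varepsilon/2\}$. The choice $z=0$, $p\equiv\rho$, $\mu=0$ satisfies (15) and (16). It gives a feasible point $(x^0,y^0)$ of gap $\rho^2$.

(a) The kernel of $[A,-B]$ consists of the images of the triples that satisfy (15) and $\mathbb Ep=0$. By Lemma 7, each kernel vector satisfies

$$S_-\le(2+6\rho)S_+\le\bigl(1+4(\tfrac14+\varepsilon)\bigr)S_+,$$

and it is zero if $S_+=0$.

(b) Take $z=e$, $p=|Ue|$ and $\mu=0$. Then $p-Wz\equiv\rho$, so (15) and (16) hold by (12). All pairs (13) and (14) are nonnegative and complementary. The difference of two solutions of (1) is a kernel vector with $S_+=0$, so the solution is unique by (a).

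(c) At a feasible point $S_+=x^{\mathrm T}y$, and $\|s\|^2\ge(\mathbb Es)^2=\rho^2$. Lemma 7(i) gives $x^{\mathrm T}y\ge\rho^2/(1+\rho)\ge(1-\varepsilon)\rho^2$. □

Valiant and Vazirani [19] showed that satisfiability remains NP-hard, under randomized polynomial-time reductions, on instances promised to have at most one satisfying assignment. In particular, a deterministic or bounded-error randomized polynomial-time algorithm for these instances implies NP = RP. The usual conversion to three literals per clause, with one new variable for each gate, preserves the number of satisfying assignments.

**Corollary 9.** *Fix $\kappa>1/4$ and $c\in(0,1)$. Consider problems* (1) *with $m=n+1$ that are promised to have the column $P$- and column $P_*(\kappa)$-properties. Unless NP = RP, no deterministic or bounded-error randomized polynomial-time algorithm performs any of the following tasks:*

(a) *deciding whether a solution exists;*

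(b) *finding the solution when it exists;*

(c) *given a solvable problem and a feasible point, finding a feasible point whose gap is at most $c$ times as large.*

**Proof.** Apply Theorem 8 with $\varepsilon<\min\{\kappa-\frac14,1-c\}$. An algorithm for (a) decides whether $\varphi$ is satisfiable. For (b) or (c), run the algorithm up to its time bound and check its output, using $(x^0,y^0)$ as the given point in (c). By Theorem 8(c), the check can succeed only if $\varphi$ is satisfiable. □

Without the normalizing equation, the construction gives a result on square matrices. No uniqueness is needed here, so the reduction is deterministic.

**Theorem 10.** *For every fixed $\kappa>0$, it is NP-hard to distinguish rational $P$-matrices of handicap at most $\kappa$ from rational matrices that are not column sufficient.*

**Proof.** Take $\rho\le\min\{1/8,4\kappa\}$. In Construction (I), omit (16) and replace $U$ by $(1+\rho)U$ in (13). The points $(x,y)$ now form an $n$-dimensional subspace $\{Ax-By=0\}$, with $A$ and $B$ square. Output $M=B^{-1}A$ if $B$ is nonsingular, and the $1\times1$ matrix $[-1]$ otherwise.

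Suppose that $\varphi$ is unsatisfiable. The modification lowers $\Sigma'$ by at most $3\rho^2\|z\|^2$. So (18) holds with $5\rho^2$ in place of $\rho^2(1+\rho)$. Since $\lambda+10\rho^2\le1$, both (19) and (20) remain valid. Hence

$$S_-+\|s\|^2+\lambda\|\mu\|^2\le(1+25\rho^5)S_+\le(1+4\kappa)S_+ .$$

As before, $S_+=0$ forces $(x,y)=0$. In particular $B$ is nonsingular, and $M$ is a $P$-matrix of handicap at most $\kappa$.

Suppose that $\varphi$ is satisfiable, and let $e\in V$ be a labelling. The triple $(e,|Ue|,0)$ satisfies (15). Its products in (14) are zero. Its products in the modified pairs (13) are nonpositive and not all zero. So $\{A,B\}$ is not column sufficient, and neither possible output is. □

## 5. Final remarks

Assuming NP $\ne$ RP, Theorem 2 and Corollary 9 show that problem (1), under the column $P_*(\kappa)$-property with $\kappa$ fixed, is polynomially solvable exactly when $\kappa\le1/4$. The obstruction is already present at $m=n+1$.

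On the hard instances the column $P$-property makes every Jacobian of the smoothing method in [21] have full column rank, and it implies the $R_0$-property used there to bound the iterates. These properties and a small handicap are therefore not enough for any method to be efficient in the worst case.

The results have two limitations. The reduction behind Corollary 9 is randomized, because it starts from formulas with at most one satisfying assignment. Its polynomial also has a very large degree, so it says nothing about practical performance on problems of moderate size.

The complexity of the square $P$-matrix problem with unbounded handicap is not addressed here. Nor is the underdetermined problem $m<n$ with the row $P$-property, and it would be interesting to know whether that problem is harder than the square one.
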